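\documentclass[12pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Hop}{\mathsf{H}}
\newcommand{\Iop}{\mathsf{I}}
\newcommand{\Oop}{\mathsf{O}}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\overline{\theta}}
\newcommand{\Nl}{\underline{N}}
\newcommand{\Nup}{\overline{N}}

\begin{document}
\title{Optimal Sleeping and Band Selection\\ for Multi-Band Radio Frequency Energy Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node that harvests ambient radio frequency (RF) energy loses energy whenever it wakes up to an empty band. For one positively correlated Gilbert-Elliott band and a discounted reward, Zou, Gidmark, Charalambous and Johansson showed that the node should continue after a success and sleep for a fixed time after a failure. They left the case of several bands and antennas, a restless bandit problem, for future work. We determine the structure of an exactly optimal policy for any number $M$ of statistically identical bands and any number $k$ of rectennas, which are switched on one after another within a time-slot. The node tries the bands in decreasing order of belief and goes to sleep when the next belief is below a threshold. This holds for every criterion that is nondecreasing in the trajectory of the stored energy, including the probability of charging a battery before it is depleted.

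For the discounted reward the optimal policy is a round robin with rests. We bound the required rest from both sides, independently of $M$ and $k$, and obtain an explicit number of bands beyond which the node never sleeps. Finally, we show that sequential activation cannot be dropped: if all rectennas must be committed at once, then selecting the bands of highest belief can be strictly suboptimal, in contrast with the known result for nodes that cannot sleep.
\end{abstract}

\section{Introduction}

Ambient RF radiation can power small wireless devices through rectennas~\cite{lu}. The supply is bursty, and a device has to spend energy to find out whether a band is active. A device that can tune to several bands therefore faces two coupled decisions in every time-slot: how many rectennas to switch on, possibly none, and which bands to give them. Both decisions also determine what the device will know later.

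The first decision is understood for a single band. Zou \emph{et al.}~\cite{zou} model the band by a two-state Markov chain and prove that the optimal policy has a threshold in the belief, which amounts to a constant sleeping time after each failure. Their problem is equivalent to the single-arm subsidy problem solved by Liu and Zhao~\cite{liuzhao}. Later threshold results for one chain allow noisy observations, under restrictions on the parameters~\cite{meshram,lwz}, or concern a transmitter with a battery~\cite{abad}. Chen, Zhao and Swami~\cite{chen} derive threshold properties for spectrum access by a user who may sleep to conserve a finite energy supply.

The second decision is understood when there is no sleep mode. For identical positively correlated channels, the myopic policy is a round robin~\cite{zkl}. It is optimal if exactly one channel~\cite{ahmad}, or exactly $k$ channels~\cite{ahmadliu}, must be used in each slot. Sufficient conditions are known for other rewards~\cite{lla} and for scheduling energy harvesting nodes~\cite{blasco}. Small changes of the model can destroy myopic optimality~\cite{lla,johnston}. A recent review of restless bandits is~\cite{nino}.

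To our knowledge, the optimal band order has not been determined when the two decisions are combined, which is the problem raised at the end of~\cite{zou}. The proofs in~\cite{ahmad,ahmadliu} use the fact that the value of the myopic policy is affine in each belief. This property is lost once the sleeping times are optimized, and an observation acquires a new use, since it tells the node when to sleep. Our contributions are the following.
\begin{itemize}
\item For all $M\ge k\ge 1$ and every monotone criterion, we prove that it is optimal to try the bands in decreasing order of belief and to stop at a threshold (Proposition~\ref{prop:order}). The threshold theorem of~\cite{zou} is the discounted case with $M=k=1$. The discounted results of~\cite{ahmad,ahmadliu} for positively correlated channels follow by making failures free.
\item For the discounted reward, we confine the threshold to an explicit interval that does not depend on $M$ or $k$ (Proposition~\ref{prop:bounds}). The optimal policy is then a queue together with a finite lookup table, and the table is not needed when there are enough bands (Proposition~\ref{prop:queue}).
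\item We prove that the ordering can fail when the rectennas are activated simultaneously (Proposition~\ref{prop:counter}). Thus the direct extension of~\cite{ahmadliu} to a node with a sleep mode is false.
\end{itemize}
Two ideas are borrowed. Obtaining a threshold by comparing an affine function with a convex one is classical~\cite{ross,liuzhao}. Our Lemma~\ref{lem:key}(b) is a counterpart, for optimal values, of the inequality in~\cite[Lemma~3]{ahmad} and~\cite[Lemma~3]{ahmadliu} by which one unit of reward compensates the myopic policy for starting on the worst channel.

Section~\ref{sec:model} describes the model. Section~\ref{sec:order} proves the structural result, Section~\ref{sec:sleep} studies the sleeping times, and Section~\ref{sec:sim} treats simultaneous activation. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

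A node has $k$ rectennas and access to $M\ge k$ bands. The bands are independent Gilbert-Elliott chains. Between two slots, a good band turns bad with probability $p>0$, and a bad band turns good with probability $q>0$. As in~\cite{zou}, we assume $\lambda\triangleq 1-p-q>0$. The stationary probability of the good state is $\pi\triangleq q/(p+q)$.

An \emph{attempt} assigns a rectenna to a band for the current slot and reveals the state of that band. It yields energy $r_1>0$ if the band is good and costs $r_0\ge0$ if it is bad. In each slot the node makes at most $k$ attempts, on distinct bands, and sees each outcome before deciding on the next attempt. It may \emph{stop} at any point, even before the first attempt. The unused rectennas then sleep until the next slot, at no cost and with no observation. Policies may be randomized and may depend on all past observations.

Let $E_t$ be the initial energy $E_0$ plus the net energy collected up to the end of slot $t$. A \emph{monotone criterion} is the expectation of $\Phi(E_1,\dots,E_T)$, where $\Phi:\mathbb{R}^T\to\mathbb{R}$ is nondecreasing in each argument. The discounted reward with $0<\gamma<1$ is one example, because
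\begin{equation}\label{eq:disc}
\sum_{t=1}^T\gamma^{t-1}(E_t-E_{t-1})=-E_0+(1-\gamma)\sum_{t=1}^{T-1}\gamma^{t-1}E_t+\gamma^{T-1}E_T .
\end{equation}
Another is the full-charge probability with deadline $T$. Here $\Phi$ is the indicator that, for some $t$, $E_t$ is at least the battery capacity while $E_1,\dots,E_t>0$.

\begin{remark}
Sequential attempts are natural when assessing a band takes a small part of a slot. The figures in~\cite{zou} are $140\,\mu$s for an assessment and $20$ to $200$\,ms for a slot. For $k=1$, sequential and simultaneous activation coincide.
\end{remark}

\section{Optimal Structured Policy for Multiple Bands}\label{sec:order}

We first write the problem as a Partially Observable Markov Decision Process (POMDP) and then derive the order of the attempts and the stopping rule.

\subsection{POMDP formulation}

Given the observations, the band states remain independent. Let $b_i$ be the belief that band $i$ is good, and let $b^{i\leftarrow z}$ be the vector $b$ with $b_i$ replaced by $z$. At the end of a slot, every belief is updated by
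\[
\tau y\triangleq y(1-p)+(1-y)q=q+\lambda y\in[q,1-p].
\]
The state during slot $t$ consists of the past energies $h=(E_1,\dots,E_{t-1})$, the current energy $e$, the vector $b$, and the set $A$ of bands already attempted in this slot. Band $i$ is \emph{available} if $i\notin A$ and $|A|<k$. We write $A+i$ for $A\cup\{i\}$. An attempt on band $i$ acts on a function $f$ by
\[
(\Hop_i f)(h,e,b)\triangleq b_i f(h,e+r_1,b^{i\leftarrow1})+(1-b_i)f(h,e-r_0,b^{i\leftarrow0}).
\]
Let $S_t$ be the value of stopping, $Q_t^{A,i}$ the value of attempting band $i$, and $U_t^A$ the optimal value. The Bellman equations are
\begin{equation}\label{eq:bellman}
\begin{aligned}
S_T(h,e,b)&=\Phi(h,e), &\quad S_t(h,e,b)&=U_{t+1}^{\emptyset}\big((h,e),e,\tau b\big)\quad(t<T),\\
Q_t^{A,i}&=\Hop_iU_t^{A+i}, & U_t^A&=\max\Big\{S_t,\ \max_{i\text{ available}}Q_t^{A,i}\Big\}.
\end{aligned}
\end{equation}
In particular, $U_t^A=S_t$ when $|A|=k$. We use \eqref{eq:bellman} to define these functions for all real $h,e$ and all $b\in[0,1]^M$, whether or not the state is reachable.

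\subsection{Optimality of the ordered threshold policy}

\begin{prop}\label{prop:order}
For every monotone criterion, the following hold in every state.
\begin{enumerate}
\item[(i)] If $i$ and $j$ are available and $b_i\ge b_j$, then $Q_t^{A,i}\ge Q_t^{A,j}$.
\item[(ii)] If $i$ is available, there is a threshold $\theta\in[0,1]$, depending on the rest of the state but not on $b_i$, such that $Q_t^{A,i}\ge S_t$ if and only if $b_i\ge\theta$.
\end{enumerate}
Hence it is optimal to attempt an available band of highest belief if that belief reaches its threshold, and to stop otherwise.
\end{prop}
\begin{IEEEproof}
We use Lemmas~\ref{lem:basic} and~\ref{lem:key}, which are proved below. Vary $x=b_i$ and keep the rest of the state fixed. By Lemma~\ref{lem:basic}, both $Q_t^{A,i}-Q_t^{A,j}$ and $Q_t^{A,i}-S_t$ are continuous and concave in $x$. By Lemma~\ref{lem:key}(b), both are nonnegative at $x=1$. The first vanishes at $x=b_j$ by symmetry, so it is nonnegative on $[b_j,1]$. The second is nonnegative exactly on a closed interval that contains $1$.
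\end{IEEEproof}

If $r_0=0$, Lemma~\ref{lem:basic} gives $Q_t^{A,i}\ge\Hop_iS_t\ge S_t$. It is then optimal to use the $k$ bands of highest belief in every slot, as in~\cite{ahmad,ahmadliu}.

Call a policy \emph{ordered} if each of its attempts is on an available band of highest belief. The next statement shows that such policies also suffice under constraints, such as a bound on the depletion probability.

\begin{cor}
Fix $T$ and the initial state. For every policy, there is a mixture of ordered policies that is at least as good for all monotone criteria simultaneously.
\end{cor}
\begin{IEEEproof}
The set of possible energy trajectories is finite. Let $\mathcal F$ be the polytope of nondecreasing functions from this set to $[0,1]$. Each of them extends to a nondecreasing function on $\mathbb R^T$: take the maximum over the trajectories below a point, or $0$ if there is none. Let $\mu_0$ be the law of the trajectory under the given policy, and let $\mathcal K$ be the convex hull of its laws under the finitely many deterministic ordered policies. Proposition~\ref{prop:order} gives $\min_{\Phi\in\mathcal F}\max_{\mu\in\mathcal K}(\mathbb E_\mu\Phi-\mathbb E_{\mu_0}\Phi)\ge0$. By the minimax theorem, one $\mu\in\mathcal K$ works for all $\Phi$.
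\end{IEEEproof}

\begin{lem}\label{lem:basic}
The functions $S_t$, $Q_t^{A,i}$ and $U_t^A$ are nondecreasing in $(h,e,b)$, continuous in $b$, convex in each belief separately, and invariant under relabeling of the bands. Moreover, $Q_t^{A,i}$ is affine in $b_i$, and $U_t^{A+i}\le U_t^A$.
\end{lem}
\begin{IEEEproof}
We use backward induction on $t$ and, within a slot, on $|A|$. Since $\tau$ is affine and increasing, $S_t$ inherits the properties of $U_{t+1}^\emptyset$. If $f$ is nondecreasing, then $\Hop_if$ is affine in $b_i$ with a nonnegative slope. As a function of the other variables, it is an average of shifted copies of $f$ with fixed weights. Maxima preserve monotonicity, continuity and convexity, and \eqref{eq:bellman} treats all bands alike. The last inequality holds because enlarging $A$ only removes options.
\end{IEEEproof}

The main lemma compares real attempts with a fictitious \emph{insured} attempt, which reveals the state of the band but pays $r_1$ in both cases:
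\[
(\Iop_i f)(h,e,b)\triangleq b_i f(h,e+r_1,b^{i\leftarrow1})+(1-b_i)f(h,e+r_1,b^{i\leftarrow0}).
\]
The operators $\Hop_j$ and $\Iop_i$ preserve pointwise inequalities, and they commute when $i\ne j$.

\begin{lem}\label{lem:key}
For every $t$ and every state:
\begin{enumerate}
\item[(a)] $(\Hop_iS_t)(h,e,b)\le S_t(h,e+r_1,b)$ for every band $i$.
\item[(b)] $U_t^A\le\Iop_iU_t^{A+i}$ for every available band $i$. In particular, $U_t^A=Q_t^{A,i}$ if $b_i=1$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
At $t=T$, (a) follows from the monotonicity of $\Phi$. Two implications complete a backward induction.

\emph{(a) at time $t$ implies (b) at time $t$.} We use downward induction on $|A|$ and bound each term in the maximum that defines $U_t^A$. Monotonicity in $e$ and convexity in $b_i$ give
\begin{equation}\label{eq:stop}
S_t(h,e,b)\le S_t(h,e+r_1,b)\le(\Iop_iS_t)(h,e,b)\le(\Iop_iU_t^{A+i})(h,e,b).
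\end{equation}
Monotonicity in $e$ also gives $Q_t^{A,i}\le\Iop_iU_t^{A+i}$. Now let $j\ne i$ be available. If $|A|=k-1$, then $Q_t^{A,j}=\Hop_jS_t$, and the bound follows from (a) and \eqref{eq:stop}. If $|A|<k-1$, the induction hypothesis gives
\[
Q_t^{A,j}=\Hop_jU_t^{A+j}\le\Hop_j\Iop_iU_t^{A+i+j}=\Iop_i\Hop_jU_t^{A+i+j}\le\Iop_iU_t^{A+i}.
\]
The second assertion of (b) follows because $\Iop_i$ and $\Hop_i$ agree when $b_i=1$.

\emph{(b) at time $t+1$ implies (a) at time $t$.} Put $y=b_i$, $e^+=e+r_1$, $e^-=e-r_0$ and $b[z]=(\tau b)^{i\leftarrow z}$. Define
\[
f^{\pm}(z)=U_{t+1}^\emptyset\big((h,e^\pm),e^\pm,b[z]\big),\qquad
g(z)=Q_{t+1}^{\emptyset,i}\big((h,e^+),e^+,b[z]\big).
\]
We have to show that $yf^+(1-p)+(1-y)f^-(q)\le f^+(\tau y)$. The function $\rho=f^+-g$ is convex and nonnegative on $[0,1]$, and $\rho(1)=0$ by (b). It is therefore nonincreasing, so $\rho(\tau y)\ge\rho(1-p)\ge y\rho(1-p)$. Since $g$ is affine,
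\[
f^+(\tau y)=yg(1-p)+(1-y)g(q)+\rho(\tau y)\ge yf^+(1-p)+(1-y)g(q).
\]
A real attempt from energy $e^+$ leaves at least $e^+-r_0=e^-+r_1$, which is what an insured attempt from $e^-$ leaves. Monotonicity in the past and current energies, followed by (b), thus yields
\[
g(q)\ge(\Iop_iU_{t+1}^{\{i\}})\big((h,e^-),e^-,b[q]\big)\ge f^-(q).
\]
This proves (a).
\end{IEEEproof}

\begin{remark}
Equality of the transition probabilities was used only for the symmetry between $i$ and $j$ in Proposition~\ref{prop:order}(i). The proof therefore allows known probabilities that depend on the band and the slot, provided that $p+q\le1$ throughout. Part (i) then applies to any two bands with the same parameters.
\end{remark}

\section{Optimal Sleeping Times under Discounting}\label{sec:sleep}

We now take the infinite-horizon discounted reward of~\cite{zou}. Normalize $r_0+r_1=1$ and put $c=r_0$, so that an attempt on band $i$ has expected reward $b_i-c$. We assume $0<c<1-p$. If $c\ge1-p$, no attempt after the first slot has a positive expected reward.

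\subsection{Value iteration}

Let $(\Oop_if)(b)\triangleq b_if(b^{i\leftarrow1})+(1-b_i)f(b^{i\leftarrow0})$. For the criterion \eqref{eq:disc}, subtract from each value the reward already collected and divide by $\gamma^{t-1}$. Then \eqref{eq:bellman} becomes value iteration for
\[
S(b)=\gamma U^\emptyset(\tau b),\qquad Q^{A,i}=b_i-c+\Oop_iU^{A+i},\qquad U^A=\max\Big\{S,\max_{i\text{ available}}Q^{A,i}\Big\}.
\]
One slot of this recursion is a $\gamma$-contraction in the supremum norm. The iterates converge uniformly, and any rule that attains the maxima is optimal~\cite[Ch.~6]{puterman}. Lemma~\ref{lem:basic} and the identity $U^A=Q^{A,i}$ at $b_i=1$ pass to the limit, so Proposition~\ref{prop:order} remains valid. Convexity gives
\begin{equation}\label{eq:jensen}
Q^{A,i}\ge b_i-c+\Oop_iS\ge b_i-c+S.
\end{equation}
We write $R^{A,i}\triangleq U^A-Q^{A,i}\ge0$ for the loss caused by attempting band $i$ next.

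\subsection{Bounds on the threshold and the round-robin policy}

Let $\alpha\triangleq\gamma(1-p)$ and
\[
F(n)\triangleq1+(\alpha-\gamma c)\frac{1-\alpha^n}{1-\alpha},\qquad
G(n)\triangleq1-\gamma\alpha^n(1-p-\tau^nq),\qquad
\sigma\triangleq\inf_{n\ge0}\frac{F(n)}{G(n)},
\]
where $\tau^nq=\pi(1-\lambda^{n+1})$. Letting $n\to\infty$ shows that $\sigma\le\sigma_\infty\triangleq(1-\gamma c)/(1-\alpha)$. Define
\[
m\triangleq\gamma\max\{0,c-\sigma q\},\qquad \tl\triangleq\frac c\sigma,\qquad \tu\triangleq\frac{c-m}{1-m}.
\]
None of these numbers depends on $M$ or $k$.

\begin{prop}\label{prop:bounds}
Let $y$ be the highest belief of an available band.
\begin{enumerate}
\item[(i)] If $y\le\tl$, then stopping is optimal. If $y<\tl$, it is the only optimal action.
\item[(ii)] If $\pi\sigma_\infty>c$, then $\tl\le\tu<\pi$, and attempting a band of belief $y$ is optimal whenever $y\ge\tu$.
\end{enumerate}
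\end{prop}
\begin{IEEEproof}
Both parts rest on Lemma~\ref{lem:info}, which closes this section.

For (i), use downward induction on $|A|$. After an attempt on an available band $i$, the remaining available beliefs are still at most $\tl$, so it is optimal to stop. Hence
\[
Q^{A,i}=b_i-c+\Oop_iS\le S+\sigma b_i-c\le S,
\]
and the last inequality is strict if $b_i<\tl$.

For (ii), let $d(x)=x-c+(1-x)m=(1-m)(x-\tu)$. From $m\ge\gamma(c-\sigma q)$ and $(1-\pi)q=\pi p$ we obtain
\begin{equation}\label{eq:margin}
d(\pi)\ge(1-\gamma)(\pi\sigma_\infty-c)+\gamma\pi p(\sigma_\infty-\sigma)>0 .
\end{equation}
Thus $\tu<\pi$, and $\tau$ maps $[\tu,1]$ into itself. Call a triple $(b,A,i)$ \emph{urgent} if
\[
i\notin A,\qquad b_i\ge\tu,\qquad \big|A\cup\{j:b_j>b_i\}\big|\le k-1 .
\]
Since $\tau$ preserves the order of the beliefs, $(\tau b,\emptyset,i)$ is then urgent as well. Let $R^*<\infty$ be the supremum of $R^{A,i}(b)$ over the urgent triples. We show by downward induction on $|A|$ that $R^{A,i}(b)\le\gamma R^*$ for each of them.

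If stopping is optimal, then \eqref{eq:jensen} and Lemma~\ref{lem:info} give
\[
R^{A,i}(b)=S(b)-Q^{A,i}(b)\le-d(b_i)+\gamma R^{\emptyset,i}(\tau b)\le\gamma R^* .
\]
Otherwise, by Proposition~\ref{prop:order}, it is optimal to attempt an available band $j$ of highest belief. If $b_j=b_i$, then $R^{A,i}(b)=0$. If $b_j>b_i$, urgency forces $|A|\le k-2$. Exchanging the order of two attempts gives
\[
Q^{A,i}\ge b_i-c+\Oop_iQ^{A+i,j}=b_j-c+\Oop_jQ^{A+j,i}.
\]
Therefore $R^{A,i}(b)=Q^{A,j}(b)-Q^{A,i}(b)\le(\Oop_jR^{A+j,i})(b)$. This is at most $\gamma R^*$ by induction, because $(b^{j\leftarrow s},A+j,i)$ is urgent for $s=0,1$.

It follows that $R^*\le\gamma R^*$, so $R^*=0$. An available band of highest belief $y\ge\tu$ forms an urgent triple, so attempting it is optimal. Taking $y=\tu$ and comparing with (i) shows that $\tl\le\tu$.
\end{IEEEproof}

A band that has rested for $n$ full slots since its last failure has belief $\tau^nq$. A band that was never attempted is regarded as having rested forever. When $\pi\sigma_\infty>c$, the shortest rests that bring the belief to $\tl$ and to $\tu$ are
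\[
\Nl\triangleq\big\lceil\log_\lambda(1-\tl/\pi)\big\rceil-1,\qquad
\Nup\triangleq\big\lceil\log_\lambda(1-\tu/\pi)\big\rceil-1 .
\]

\begin{prop}\label{prop:queue}
Let all initial beliefs equal $\pi$. If $\pi\sigma_\infty\le c$, it is optimal never to harvest. Otherwise, an optimal policy places the bands in a queue and acts as follows in each slot.
\begin{enumerate}
\item It attempts every band that succeeded in the previous slot.
\item While a rectenna is free, it removes the head of the queue and attempts it if that band has rested for at least $N$ slots, and stops otherwise. The number $N$ depends only on the current beliefs and availability of the other bands, and $\Nl\le N\le\Nup$.
\item At the end of the slot, it appends the bands that failed to the queue.
\end{enumerate}
If $M\ge k(\Nup+1)$, this policy uses all $k$ rectennas in every slot. If $M\le k\Nl$, it leaves a rectenna asleep with positive probability.
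\end{prop}
\begin{IEEEproof}
If $\pi\sigma_\infty\le c$, then $\pi\le\tl$. The beliefs stay at $\pi$ during sleep, so Proposition~\ref{prop:bounds}(i) applies in every slot.

Let $\pi\sigma_\infty>c$. A band that has just succeeded has the highest possible belief $1-p>\pi>\tu$, so step 1 is optimal. All other bands are in the queue, which is sorted by decreasing rest and hence by decreasing belief. Step 2 is then optimal by Propositions~\ref{prop:order} and~\ref{prop:bounds}.

When a rectenna is free in step 2, at most $k-1$ bands have been attempted in the slot, and at most $k\Nup$ bands in the queue have rested for fewer than $\Nup$ slots. If $M\ge k(\Nup+1)$, the head has therefore rested long enough. Finally, suppose that $M\le k\Nl$ and that no rectenna ever sleeps. With positive probability all attempts in the first $\Nl$ slots fail. Every band has then been attempted and has rested for fewer than $\Nl$ slots. The policy sleeps in the next slot, a contradiction.
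\end{IEEEproof}

For $M=k=1$ there are no other bands, so $N$ is a constant, as in~\cite[Proposition~1]{zou}. In general, the value of $N$ matters only when every band in the queue has rested for fewer than $\Nup$ slots. There are finitely many such states, so a finite lookup table implements an exactly optimal policy.

\begin{remark}
We have $F(n)=\sigma_\infty(1-\alpha^{n+1})+\gamma\alpha^nc$ and $G(n)=1-\alpha^{n+1}+\gamma\alpha^n\tau^nq$. Thus $F(n)/G(n)$ is a weighted mean of $\sigma_\infty$ and $c/\tau^nq$. If $\pi(1-c)>cp$, a fixed large $n$ shows that $\sigma_\infty-\sigma$ stays bounded away from zero as $\gamma\to1$. By \eqref{eq:margin}, $\Nup$ then remains bounded as $\gamma\to1$.
\end{remark}

\begin{lem}\label{lem:info}
For every $b$ and $i$, the value of observing band $i$ satisfies
\[
(1-b_i)m-\gamma R^{\emptyset,i}(\tau b)\ \le\ (\Oop_iS)(b)-S(b)\ \le\ (\sigma-1)b_i .
\]
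\end{lem}
\begin{IEEEproof}
Let $b[z]=(\tau b)^{i\leftarrow z}$, and put
\[
f_b(z)=U^\emptyset(b[z]),\qquad u_b(z)=U^{\{i\}}(b[z]),\qquad g_b(z)=Q^{\emptyset,i}(b[z]).
\]
Then $g_b(z)=z-c+zu_b(1)+(1-z)u_b(0)$ and $f_b\ge\max\{g_b,u_b\}$. No entry of $\tau b$ exceeds $1-p$, and $1-p>c$. Proposition~\ref{prop:order} and \eqref{eq:jensen} therefore give $f_b(1-p)=g_b(1-p)$.

For $z\in[q,1-p]$, let $\Delta(z)=\sup_b\,[f_b(1-p)-f_b(z)]$, and let $D=\gamma\Delta(q)$. By definition, $S(b^{i\leftarrow1})-S(b^{i\leftarrow z})\le\gamma\Delta(\tau z)$ for all $b$ and all $z\in[0,1]$. By downward induction on $|A|$, the same bound holds for $U^A$ whenever $i\in A$, since the remaining attempts do not involve band $i$. Hence
\begin{equation}\label{eq:u}
u_b(1)-u_b(z)\le\gamma\Delta(\tau z).
\end{equation}
Taking $z=0$ shows that $g_b$ has slope at most $1+D$. From $f_b\ge g_b$ we get
\begin{equation}\label{eq:d1}
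\Delta(z)\le(1-p-z)(1+D).
\end{equation}
From $f_b(z)\ge u_b(z)\ge u_b(0)$ and \eqref{eq:u} we get
\begin{equation}\label{eq:d2}
\Delta(z)\le1-p-c+\alpha\Delta(\tau z).
\end{equation}
Starting at $z=q$, apply \eqref{eq:d2} $n$ times and then \eqref{eq:d1}. This yields $(1+D)G(n)\le F(n)$. Since $G(n)>0$, we conclude that $1+D\le\sigma$.

Now let $y=b_i$, so that
\[
(\Oop_iS)(b)-S(b)=\gamma\big[yf_b(1-p)+(1-y)f_b(q)-f_b(\tau y)\big].
\]
Since $f_b(\tau y)\ge f_b(q)$, this is at most $yD\le(\sigma-1)y$. Subtracting the affine function $g_b$ from $f_b$ does not change the bracket, so the expression also equals
\[
\gamma(1-y)\big[f_b(q)-g_b(q)\big]-\gamma R^{\emptyset,i}(\tau b).
\]
Finally, $g_b(q)\le\sigma q-c+u_b(0)\le\sigma q-c+f_b(q)$ and $g_b(q)\le f_b(q)$. Hence $\gamma[f_b(q)-g_b(q)]\ge m$.
\end{IEEEproof}

\section{Simultaneous Activation of the Rectennas}\label{sec:sim}

Suppose now that the node must choose the whole set $A$ of attempted bands, with $|A|\le k$, before seeing any outcome in the slot. Every such policy is also a sequential policy. If $M\ge k(\Nup+1)$, the policy of Proposition~\ref{prop:queue} makes no use of the outcomes within a slot, so it remains optimal here. In general, however, the ordering is lost. Call $A$ \emph{ordered} if no band outside $A$ has a higher belief than a band in $A$.

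\begin{prop}\label{prop:counter}
There exist $k$, $\gamma<1$, $p,q>0$ with $p+q<1$, $c\in(0,1-p)$, and beliefs $b\in[q,1-p]^{k+3}$ such that no ordered set is optimal at $b$ for the discounted problem with simultaneous activation.
\end{prop}

The construction uses two reserve bands. A node with one vacant rectenna should try one of them at once, whereas a node with two vacant rectennas should wait. Knowing the number of vacancies in advance can then be worth more than a certain success.

\begin{IEEEproof}
It suffices to find an example with $p=0$. Indeed, the action values are continuous in $(b,p)$, being uniform limits of value iteration. For small $p>0$, replacing each $b_i$ by $\min\{b_i,1-p\}$ preserves both the ordered sets and their strict suboptimality.

Let $p=0$, $\eta=1/40$, $c=\gamma=e^{-\varepsilon}$ and $q=1-e^{-\eta\varepsilon}$, with $\varepsilon>0$ small. Let $W_k$ be the optimal value with $k$ rectennas and $k+3$ bands, where $W_0=0$, and let $Q_A$ be the value of choosing $A$. Assume, for a contradiction, that some ordered set is optimal for every $k$ and every $b\in[q,1]^{k+3}$.

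\emph{Step 1: preliminaries.} A good band stays good and is worth $(1-c)/(1-\gamma)=1$. Attempting a band of belief $x$ once, and keeping it if it is good, is worth $v(x)=1-(1+\gamma)(1-x)$.

As in Lemma~\ref{lem:basic}, $W_k$ is symmetric, nondecreasing and convex in each belief. Changing one belief changes $W_k$ by at most $1$. This is because that band contributes at most $1$, and the node can reproduce its expected reward from the other bands by simulating that band privately. Consequently, for $i\notin A$ and $|A|<k$,
\begin{equation}\label{eq:add}
b_i-c\le Q_{A+i}-Q_A\le b_i-c+\gamma b_i .
\end{equation}
The upper bound shows that a set containing a band of belief $q$ falls short of the optimum by at least $\gamma-2q\ge1-2\varepsilon$. The lower bound shows that an optimal set is nonempty if some belief exceeds $c$. By our assumption and symmetry, it is thus optimal to keep a rectenna forever on a band of belief $1$:
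\begin{equation}\label{eq:lock}
W_k(1,b')=1+W_{k-1}(b').
\end{equation}

Let $\kappa=\eta/4$, and define the reserve belief $z$ by $v(z)=\eta/(1+\kappa+\eta)$. For small $\varepsilon$ we have $z>1/2>q$ and $\gamma(1-z)\ge1/3$. Put $z_t=\tau^tz$ and $\varphi_t=\gamma^tv(z_t)$. With $s=\varepsilon t$ and $\xi=(1-e^{-\eta s})/\eta\le s$,
\begin{equation}\label{eq:phi}
z_t-z=(1-z)\eta\xi,\qquad \varphi_t=v(z)e^{-s}\big(1+(1+\kappa)\xi\big)\le v(z)e^{\kappa\xi}.
\end{equation}

\emph{Step 2: one vacant rectenna.} We claim that
\[
\delta\triangleq W_1(z,z,q,q)-\gamma W_1\big(\tau(z,z,q,q)\big)>0 .
\]
Otherwise sleeping is optimal at $(z,z,q,q)$. The value there is at least $v(z)>0$, so an optimal ordered policy makes its first attempt after a finite delay $t\ge1$, on a reserve band. Its value is $\varphi_t+(1-z_t)C$, where
\[
C=\gamma^{t+1}W_1(q,z_{t+1},\tau^{t+1}q,\tau^{t+1}q)\ge\gamma^{t+1}v(z_{t+1})\ge\gamma\varphi_t .
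\]
Attempting that band at once, and sleeping for $t$ slots after a failure, yields at least $v(z)+(1-z)C$ by monotonicity. By \eqref{eq:phi}, the improvement is at least
\[
v(z)-\varphi_t\big(1-\gamma(z_t-z)\big)\ge v(z)\big(1-e^{\eta\xi/4-\eta\xi/3}\big)>0,
\]
which contradicts optimality.

\emph{Step 3: two vacant rectennas.} Let $\omega=10^{-7}$. We claim that, for all small $\varepsilon$,
\begin{equation}\label{eq:excess}
W_2(q,z,z,q,q)-Q_{\{1,2\}}(q,z,z,q,q)\ge1+\omega .
\end{equation}
Let $J(x)\le1$ be the optimal value of one band with its own rectenna. Choosing the time of the first attempt gives
\[
J(x)=\sup_{n\ge0}\gamma^n\big[v(\tau^nx)+\gamma(1-\tau^nx)J(q)\big].
\]
Thus $J(z)\le\varphi^*+J(q)$, where $\varphi^*=\max_t\varphi_t$. If $J(q)>0$, the supremum for $x=q$ is attained at some $n$ with $v(\tau^nq)>0$, that is, with $(1+\gamma)\gamma^{\eta(n+1)}<1$. Hence $J(q)\le\gamma^n\le\gamma^{-1}(1+\gamma)^{-40}$, so $J(q)<10^{-12}$ for small $\varepsilon$.

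At the beliefs in \eqref{eq:excess}, giving one rectenna to each reserve shows that $W_2\ge2\varphi^*$. Giving every band its own rectenna from the next slot onward shows that $Q_{\{1,2\}}\le v(q)+v(z)+\varphi^*+5J(q)$. The left side of \eqref{eq:excess} is therefore at least
\[
-v(q)+\varphi^*-v(z)-5J(q),
\]
and $-v(q)\to1$ as $\varepsilon\to0$. Using $s-\eta s^2/2\le\xi\le s$ and $\log(1+x)\ge x-x^2/2$ in \eqref{eq:phi} gives $\log(\varphi_t/v(z))\ge\kappa s-s^2$. Choosing $t$ with $\varepsilon t\to\kappa/2$, we obtain
\[
\liminf_{\varepsilon\to0}\,\big(\varphi^*-v(z)\big)\ge v(z)\kappa^2/4>2\cdot10^{-7}.
\]
This proves \eqref{eq:excess}.

\emph{Step 4: the contradiction.} Let $\nu=10^4$. Fix $\varepsilon$ so small that the previous steps apply and $\gamma(1-2\varepsilon+4e^{-\nu})>1$. Take $k$ large and put $u=\nu/k$. Give band $0$ the belief $1$, bands $1,\dots,k$ the belief $y=1-u>\max\{c,z\}$, and two reserves the belief $\tau^{-1}z$. By \eqref{eq:add}, an optimal set has $k$ elements. By our assumption and symmetry, $\{0,2,\dots,k\}$ is optimal.

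We compare it with $\{1,2,\dots,k\}$. Let $P_n$ be the probability that exactly $n$ of the bands $2,\dots,k$ fail. In that event, $k-n$ bands other than band $1$ have belief $1$ in the next slot. By \eqref{eq:lock}, the value in that slot is $k-n+w_n(x)$, where $x$ is the belief of band $1$ and $w_n(x)=W_n(x,z,z,q,\dots,q)$. Therefore
\[
Q_{\{1,2,\dots,k\}}-Q_{\{0,2,\dots,k\}}=-u+\gamma\sum_nP_n\ell_n,\qquad
\ell_n=yw_n(1)+uw_n(q)-w_n(\tau y).
\]
We have $\ell_0=0$. For $n\ge1$, let $B$ be an optimal ordered set in the problem defining $w_n(\tau y)$. It contains the first band, since $\tau y>\max\{c,z\}$. Its value $Q_B(x)$ is thus affine in the belief $x$ of that band. As $\tau y=y+uq$,
\[
\ell_n=y\big[w_n(1)-Q_B(1)\big]+u\big[w_n(q)-Q_B(q)\big].
\]
Both brackets are nonnegative, and Step 1 gives $\ell_n\ge u(1-2\varepsilon)$.

For $n=2$, up to symmetry, $B$ is $\{1\}$ or $\{1,2\}$. In the first case, the first bracket equals $\delta$ by \eqref{eq:lock}. In the second case, the second bracket is at least $1+\omega$ by \eqref{eq:excess}. Since $\delta>0$ does not depend on $k$, we have $\ell_2\ge u(1+\omega)$ in both cases for large $k$. Hence
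\[
\frac{Q_{\{1,2,\dots,k\}}-Q_{\{0,2,\dots,k\}}}{u}\ge-1+\gamma(1-2\varepsilon-P_0+\omega P_2).
\]
As $k\to\infty$, $P_0\to e^{-\nu}$ and $\omega P_2\to\omega\nu^2e^{-\nu}/2=5e^{-\nu}$. The right side is eventually positive, which contradicts the optimality of $\{0,2,\dots,k\}$.
\end{IEEEproof}

The parameters in this proof are extreme. It rules out a general theorem for simultaneous activation, but it does not indicate a large loss in practice.

\section{Numerical Examples}\label{sec:num}

We evaluate the formulas of Section~\ref{sec:sleep} for $r_0=r_1$ and $\gamma=0.99$. The learning experiment of~\cite{zou} has $\pi=0.6$ and $q=0.4$. These values give $\sigma\approx1.44$, $\tl\approx0.35$ and $\tu=0.5$, so $\Nl=0$ and $\Nup=1$. With at least two bands per rectenna, the round robin without sleep is therefore exactly optimal.

For the burstier bands with $p=q=0.1$, we get $\sigma\approx3.58$, $\tl\approx0.14$ and $\tu\approx0.42$, so $\Nl=1$ and $\Nup=8$. Whatever $M$ and $k$ are, a failed band is never retried in the next slot, and no rectenna sleeps while a band that has rested for eight slots is waiting.

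\section{Conclusions and Future Work}\label{sec:concl}

\subsection{Conclusions}
We extended the single-band threshold theorem of~\cite{zou} to any number of bands, any number of sequentially activated rectennas, and every monotone criterion. For the discounted reward, the optimal policy is a round robin whose required rests have explicit bounds that are independent of the size of the system. With simultaneous activation, the same policy is optimal for one rectenna or for sufficiently many bands, but ordering by belief fails in general.

\subsection{Future Work}
We have no closed form for the entries of the lookup table between $\Nl$ and $\Nup$. We also do not know the smallest $k$ for which simultaneous activation breaks the ordering. Finally, our criteria do not cover a battery that keeps operating after it overflows, since an early gain may then be lost before it can offset a later failure.

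\begin{thebibliography}{16}
\bibitem{lu} X. Lu, P. Wang, D. Niyato, D. I. Kim, and Z. Han, ``Wireless networks with RF energy harvesting: A contemporary survey,'' arXiv:1406.6470, 2014.
\bibitem{zou} Z. Zou, A. Gidmark, T. Charalambous, and M. Johansson, ``Optimal radio frequency energy harvesting with limited energy arrival knowledge,'' arXiv:1508.00285, 2015.
\bibitem{liuzhao} K. Liu and Q. Zhao, ``Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, 2010.
\bibitem{meshram} R. Meshram, D. Manjunath, and A. Gopalan, ``On the Whittle index for restless multi-armed hidden Markov bandits,'' arXiv:1603.04739, 2016.
\bibitem{lwz} K. Liu, R. Weber, and C. Zhang, ``Low-complexity algorithm for restless bandits with imperfect observations,'' arXiv:2108.03812, 2021.
\bibitem{abad} M. S. H. Abad, O. Ercetin, and D. G\"und\"uz, ``Channel sensing and communication over a time-correlated channel with an energy harvesting transmitter,'' arXiv:1703.10519, 2017.
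\bibitem{chen} Y. Chen, Q. Zhao, and A. Swami, ``Distributed spectrum sensing and access in cognitive radio networks with energy constraint,'' \emph{IEEE Trans. Signal Process.}, vol.~57, no.~2, 2009.
\bibitem{zkl} Q. Zhao, B. Krishnamachari, and K. Liu, ``On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance,'' \emph{IEEE Trans. Wireless Commun.}, vol.~7, no.~12, 2008.
\bibitem{ahmad} S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~9, 2009; arXiv:0811.0637.
\bibitem{ahmadliu} S. H. A. Ahmad and M. Liu, ``Multi-channel opportunistic access: A case of restless bandits with multiple plays,'' arXiv:0910.1954, 2009.
\bibitem{lla} Y. Liu, M. Liu, and S. H. A. Ahmad, ``Sufficient conditions on the optimality of myopic sensing in opportunistic channel access: A unifying framework,'' arXiv:1309.3692, 2013.
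\bibitem{blasco} P. Blasco and D. G\"und\"uz, ``Multi-access communications with energy harvesting: A multi-armed bandit model and the optimality of the myopic policy,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~33, no.~3, 2015.
\bibitem{johnston} M. Johnston, E. Modiano, and I. Keslassy, ``Channel probing in communication systems: Myopic policies are not always optimal,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{nino} J. Ni\~no-Mora, ``Markovian restless bandits and index policies: A review,'' arXiv:2601.13045, 2026.
\bibitem{ross} S. M. Ross, ``Quality control under Markovian deterioration,'' \emph{Management Science}, vol.~17, no.~9, 1971.
\bibitem{puterman} M. L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 2005.
\end{thebibliography}
\end{document}
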